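# The Exact Worst-Case Gap between Galerkin and Minimal Residuals under Unsymmetric Positive Definite Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solvers SASLU and SASMIN of Sadkane and Sidje extract a Galerkin approximation and a minimal residual approximation from a preconditioned Krylov subspace. For a symmetric positive definite preconditioner, the best Galerkin residual of the first $k$ steps is known to be within the sharp factor $\sqrt{k+1}$ of the minimal one, in the norm induced by the preconditioner. We show that this fails for unsymmetric preconditioners and we find what replaces it. We assume exact arithmetic, no restart, and a real preconditioner $M$ with positive definite symmetric part, and we use the norm $(r^TM^{-1}r)^{1/2}$. For every such $M$ and every positive history of Galerkin residual norms, we determine the smallest possible minimal residual. It is attained by a symmetric positive definite system. The worst-case factor is $\sqrt{k+1}$ times an explicit product of sine ratios, which depends only on the angles of $M$. Over preconditioners whose field of values lies in a sector of half-angle $\varphi<\pi/2$, its exact order is $(k+1)^{1/2+\varphi/\pi}$.

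**Key words.** Krylov subspaces, Galerkin condition, GMRES, unsymmetric preconditioning, peak–plateau relation, sectorial matrices.

# 1 Introduction

We are concerned with the iterative solution of

$$Ax=f, \tag{1}$$

where $A$ is real, nonsingular and of order $n$. Given a preconditioner $M$, approximations are taken from the subspaces

$$K_j=\operatorname{span}\{M^{-1}f,\ (M^{-1}A)M^{-1}f,\ \dots,\ (M^{-1}A)^{j-1}M^{-1}f\}.$$

Sadkane and Sidje [9] proposed two ways of choosing them. SASMIN minimizes the residual, as right-preconditioned GMRES does. SASLU makes the residual $r_j$ orthogonal to $K_j$ itself. Its projected matrices are therefore positive definite whenever $A$ is. For symmetric positive definite $A$ it is the untruncated flexible conjugate gradient method [8], whose truncated forms are used with unsymmetric multigrid preconditioners [2]. SASLU differs from the right-preconditioned full orthogonalization method (FOM), which tests against $MK_j$.

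The analysis of SASLU in [9, §2.2] takes $M=I$ and regards this as no loss of generality. The experiments in [9, §4.2] suggest that the two solvers succeed and fail on the same problems. For symmetric positive definite $M$ there is a precise result of this kind. Put $r_0=f$ and

$$W=\tfrac12(M^{-1}+M^{-T}),\qquad \rho_j=\|r_j\|_W,\qquad \mu_k=\min_{x\in K_k}\|f-Ax\|_W,$$

where $\|r\|_W^2=r^TWr=r^TM^{-1}r$. After a change of variables, the peak–plateau relation of Brown [3] and of Cullum and Greenbaum [5] reads

$$\mu_k^{-2}=\sum_{j=0}^k\rho_j^{-2}. \tag{2}$$

Chen and Meurant [4] deduced from it the sharp bound

$$\min_{0\le j\le k}\rho_j\le\sqrt{k+1}\,\mu_k. \tag{3}$$

Both results rest on the orthogonality of the residuals, which is lost when $M$ is unsymmetric. For nonorthogonal bases, as in the comparison of BiCG with QMR in [5], the usual estimates involve the conditioning of the basis, and this is not known beforehand.

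We determine how much of (2) and (3) survives when only the symmetric part of $M$ is positive definite. Let $\varphi_1\ge\varphi_2\ge\cdots$ be the angles of $M$, defined in Section 2.1. The first one is the half-angle of the smallest sector containing the field of values. Theorem 4.1 gives, for each $M$ and $1\le k<n$, the least value of $\mu_k$ compatible with prescribed positive $\rho_0,\dots,\rho_k$. It has three consequences, valid whenever the first $k$ Galerkin iterates exist.

- For each $M$, the best constant in (3) is $\sqrt{k+1}\,C_k$, where

$$C_k=\prod_{l=1}^{\lfloor (k+1)/2\rfloor}\frac{\sin\dfrac{(2l-1)\pi}{2k+2}}{\sin\dfrac{(2l-1)\pi-2\varphi_l}{2k+2}}. \tag{4}$$

- In place of (2) there is a lower bound for $\mu_k$ in which the exponent $2$ becomes $2\pi/(\pi+2\varphi_1)$ and the constant depends only on $\varphi_1$. No bound of this form holds with a larger exponent.
- A family of preconditioners satisfies (3) up to a uniform constant if and only if $\varphi_1$ stays away from $\pi/2$ and $\sum_l\varphi_l/l$ stays bounded.

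The proof solves an extremal problem for triangular matrices. One idea is borrowed from the theory of Volterra operators of Gohberg, Krein and Matsaev [6]: a triangular operator which is a rank-one perturbation of a skew-symmetric one is studied through a perturbation determinant. Sums with weights $1/(2l-1)$ also occur in that theory, and cotangent sums occur in Mathias's work on triangular truncation [7]. Those results are linear norm inequalities. The problem here is posed on a congruence class and involves every angle and every diagonal entry. Our proofs use only standard linear algebra and calculus.

Throughout, arithmetic is exact and no restart is used. We write $S_B$ and $N_B$ for the symmetric and skew-symmetric parts of a real matrix $B$, and we call $B$ *positive definite* if $S_B$ is. The preconditioner $M$ is always positive definite in this sense. We fix $1\le k<n$ and set

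$$m=k+1,\qquad h=\lfloor m/2\rfloor,\qquad \omega_l=(l-\tfrac12)\pi\quad(1\le l\le h).$$

Vectors of length $m$ are indexed from $0$ to $k$, and $e=(1,\dots,1)^T$.

# 2 Algorithm SASLU

We start from $M^{-1}f$, as in [9, Proposition 3.1]. Apart from the choice of basis, the algorithm is the following.

> $r_0=f$
>
> **for** $j=1,2,\dots$
>
> $\quad V_j=[M^{-1}r_0,\dots,M^{-1}r_{j-1}]$
>
> $\quad$ solve $(V_j^TAV_j)\,y_j=V_j^Tf$
>
> $\quad x_j=V_jy_j,\qquad r_j=f-Ax_j$
>
> **endfor**

We say that SASLU *runs for $k$ steps* if the first $k$ projected systems are nonsingular and $r_0,\dots,r_k$ are nonzero. SASMIN is obtained by choosing $y_j$ to minimize $\|r_j\|_2$.

## 2.1 The angles of a positive definite matrix

Let $B$ be positive definite of order $n$. It is congruent to $I+K$, where $K=S_B^{-1/2}N_BS_B^{-1/2}$ is skew-symmetric. By the real normal form of $K$, it is congruent to the direct sum of the blocks

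$$I_2+\tan\varphi_l\,J,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \frac\pi2>\varphi_1\ge\dots\ge\varphi_{\lfloor n/2\rfloor}\ge0,$$

followed by a block $[1]$ if $n$ is odd. We call the $\varphi_l$ the *angles* of $B$. They are congruence invariants, also known as phases [10]. We need three standard facts.

1. The matrices $B$, $B^T$ and $B^{-1}=B^{-T}B^TB^{-1}$ have the same angles.
2. If $X\in\mathbf R^{n\times m}$ has full column rank, the $l$-th angle of $X^TBX$ is at most $\varphi_l$. Indeed, one may assume $B=I+K$ and $X^TX=I$, and compare the singular values of $X^TKX$ and $K$.
3. Every positive definite matrix of order $m$ with angles $\varphi_1,\dots,\varphi_h$ has the form $X^TBX$. Indeed, it is congruent to the leading block of order $m$ of the normal form.

## 2.2 The admissible residuals

**Proposition 2.1** *Suppose that SASLU runs for $k$ steps, and let $R=[r_0,\dots,r_k]$. Then $G=R^TM^{-T}R$ is lower triangular and positive definite, $G_{jj}=\rho_j^2$, and*

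$$\mu_k^2=\min_{e^Ty=1}y^TGy. \tag{5}$$

**Proof.** For $i<j$ the Galerkin condition gives $G_{ij}=(M^{-1}r_i)^Tr_j=0$. The diagonal entries $\rho_j^2$ are positive, so $G$ is nonsingular. Hence $R$ has full rank and $G$ is positive definite.

The columns of $V_k$ are independent and lie in $K_k$, so they span it. The affine space $f-AK_k$ has dimension $k$ and contains the independent vectors $r_0,\dots,r_k$. It therefore equals $\{Ry:e^Ty=1\}$, which gives (5). □

The same independence argument shows that, for positive definite $A$, the algorithm can stop only at the solution. The next proposition shows that triangularity is the only constraint on the residuals.

**Proposition 2.2** *Let $R=[r_0,\dots,r_k]$ have nonzero columns, and let $G=R^TM^{-T}R$ be lower triangular. There is a symmetric positive definite $A$ for which SASLU, with $f=r_0$, produces these residuals. Moreover $A$ can be chosen so that $I-M^{-1}A$ has spectral radius less than one.*

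**Proof.** Put

$$Z=M^{-1}[r_0,\dots,r_{k-1}],\qquad B=[r_0-r_1,\dots,r_{k-1}-r_k].$$

Since $(Z^TB)_{ij}=G_{ij}-G_{i,j+1}$, the matrix $B^TZ$ is upper triangular and nonsingular. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(Z)^\perp$, and set $A=BB^T+\Pi$. If $x^TAx=0$, then $x=Zc$ and $B^TZc=0$, so $x=0$. Thus $A$ is symmetric positive definite.

Because $AZ=B(B^TZ)$, the first $j$ columns of $AZ$ and of $B$ span the same space. This space contains $f-r_j$. Also $r_j$ is orthogonal to the first $j$ columns of $Z$. By induction and uniqueness of the Galerkin solution, $r_j$ is the $j$-th residual.

Multiplying $A$ by a positive scalar leaves the residuals unchanged, so we may assume that $M+M^T-A$ is positive definite. The identity

$$A-(I-M^{-1}A)^TA(I-M^{-1}A)=AM^{-T}(M+M^T-A)M^{-1}A$$

then shows that $I-M^{-1}A$ is a strict contraction in the $A$-norm. □

# 3 An Extremal Problem for Triangular Matrices

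In view of (5), we need the best lower bound for $e^TGe$ in terms of the diagonal and the angles of a triangular matrix $G$.

## 3.1 An auxiliary function

For $a\in\mathbf R^m$ with positive entries, the function

$$\eta_a(t)=\sum_j\arctan(a_j/t)$$

decreases from $m\pi/2$ to $0$ on $(0,\infty)$. Let $t_a$ be its inverse. For $\theta\in(-\pi/2,\pi/2)^h$ define

$$E(a,\theta)=2\sum_{l=1}^h\int_0^{\theta_l}t_a(\omega_l-s)\,ds. \tag{6}$$

We also set

$$P(\lambda)=\prod_j(\lambda+a_j),\qquad Q(\lambda)=\prod_j(\lambda-a_j),$$

$$D_\theta(\lambda)=\lambda^{m-2h}\prod_{l=1}^h\big(\lambda^2+t_a(\omega_l-\theta_l)^2\big),\qquad \chi_j(a,\theta)=\frac{2D_\theta(a_j)}{P(a_j)}.$$

The open simplex $\{a: a_j>0,\ e^Ta=1\}$ is denoted by $\mathcal A$.

**Lemma 3.1**

(i) *$D_0=(P+Q)/2$. Consequently $\chi_j(a,\theta)=D_\theta(a_j)/D_0(a_j)$, and $\chi_j\ge1$ when all $\theta_l\ge0$.*

(ii) *$\partial E/\partial a_j=\log\chi_j$ and $E=\sum_ja_j\log\chi_j$.*

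(iii) *If $D(\lambda)=\lambda^{m-2h}\prod_l(\lambda^2+p_l^2)$ with $p_1>\dots>p_h>0$, then the residue of $P/D$ at $\mathrm ip_l$ has argument $\omega_l-\eta_a(p_l)$ modulo $2\pi$.*

**Proof.** For $t>0$ we have

$$P(\mathrm it)=\mathrm i^m|P(\mathrm it)|\exp(-\mathrm i\eta_a(t)),\qquad Q(\mathrm it)=\mathrm i^m|P(\mathrm it)|\exp(\mathrm i\eta_a(t)). \tag{7}$$

So the monic polynomial $(P+Q)/2$ vanishes at the points $\pm\mathrm it_a(\omega_l)$. It also vanishes at $0$ when $m$ is odd. Hence it equals $D_0$. The rest of (i) follows because $Q(a_j)=0$ and $t_a$ is decreasing.

Put $t=t_a(\omega_l-s)$. Differentiating $\eta_a(t)=\omega_l-s$ gives

$$\eta_a'(t)\frac{\partial t}{\partial s}=-1,\qquad \eta_a'(t)\frac{\partial t}{\partial a_j}=-\frac{t}{a_j^2+t^2}.$$

Therefore $2\,\partial t/\partial a_j=\partial_s\log(a_j^2+t^2)$. Integrating in $s$ and summing over $l$ gives the first formula of (ii). The second is Euler's identity, since $E$ is homogeneous of degree one in $a$.

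Finally,

$$D'(\mathrm ip_l)=2(\mathrm ip_l)^{m-2h+1}\prod_{l'\ne l}(p_{l'}^2-p_l^2).$$

The product has $h-l$ negative factors, so $D'(\mathrm ip_l)$ is a positive multiple of $\mathrm i^{\,m-2l+1}$. Together with (7), this proves (iii). □

**Lemma 3.2** *Let $a\in\mathcal A$, let $\pi/2>\varphi_1\ge\dots\ge\varphi_h\ge0$, and put $\alpha=2\varphi_1/\pi$. Then*

$$E(a,\varphi)\le E(e/m,\varphi)=2\log C_k \tag{8}$$

*and*

$$E(a,\varphi)\le-\alpha\sum_ja_j\log a_j-2\log(1-\alpha). \tag{9}$$

**Proof.** By concavity, $\eta_a(t)\le m\arctan(1/(mt))$. Hence

$$t_a(\eta)\le t_{e/m}(\eta)=\frac1m\cot\frac\eta m\le\frac1\eta.$$

Integration gives (8). It also shows that the term $l=1$ of (6) is at most $-2\log(1-\alpha)$.

Since $t_a$ decreases, each term with $l\ge2$ is at most

$$2\int_{\omega_l-\varphi_1}^{\omega_l}t_a(\eta)\,d\eta\le\alpha\int_{\omega_{l-1}}^{\omega_l}t_a(\eta)\,d\eta.$$

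With $\tau=t_a(\pi/2)$, the sum of these terms is at most $\alpha$ times

$$\int_{\pi/2}^{m\pi/2}t_a(\eta)\,d\eta=\int_0^\tau\Big(\eta_a(t)-\frac\pi2\Big)dt=\sum_j\frac{a_j}2\log\frac{a_j^2+\tau^2}{a_j^2}.$$

Comparing the coefficients of $\lambda^{m-2}$ in Lemma 3.1(i) gives $\tau^2\le\sum_{i<i'}a_ia_{i'}$. Thus $a_j^2+\tau^2\le(e^Ta)^2=1$, and (9) follows. □

## 3.2 Stationary matrices

The hypothesis of the next lemma will turn out to be the Lagrange condition of the extremal problem.

**Lemma 3.3** *Let $G$ and $L$ be lower triangular of order $m$. Suppose that $G$ is positive definite and that $L$ has positive diagonal $a$. Suppose also that*

$$Y=Gee^T-L\quad\text{satisfies}\quad YG+GY^T=0. \tag{10}$$

*Let $D(\lambda)=\det(\lambda I-Y)$. Then*

(i) *$D=D_\theta$ for some $\theta$ such that $|\theta_1|,\dots,|\theta_h|$ are the angles of $G$ in some order;*

(ii) *$S_Ge=a$ and $G_{jj}=2a_jD(a_j)/P(a_j)$.*

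**Proof.** (i) Write $G=F^T(I+K)F$ with $K$ skew-symmetric. Put $u=Fe$ and $\hat Y=F^{-T}YF^T$. Then (10) becomes

$$\hat Y(I+K)+(I+K)\hat Y^T=0.$$

The symmetric part of this equation says that $\hat Y$ is skew-symmetric. The skew-symmetric part then says that $\hat Y$ commutes with $K$. Since $F^{-T}LF^T=(I+K)uu^T-\hat Y$, the determinant formula for a rank-one update gives

$$\frac{P(\lambda)}{D(\lambda)}=1+u^T(\lambda I-\hat Y)^{-1}(I+K)u. \tag{11}$$

The right side has only simple poles. The zeros of $D$ lie on the imaginary axis, where $P$ does not vanish. So the zeros of $D$ are simple, and $D$ has the form considered in Lemma 3.1(iii).

Let $z_l$ be a unit eigenvector of $\hat Y$ for $\mathrm ip_l$. It is also an eigenvector of $K$, say $Kz_l=\mathrm i\tan\theta_l\,z_l$ with $|\theta_l|<\pi/2$. The vectors $z_l,\bar z_l$, with a real null vector of $\hat Y$ when $m$ is odd, form an eigenbasis of $K$. Hence the $|\theta_l|$ are the angles of $G$.

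The residue of (11) at $\mathrm ip_l$ is $|z_l^*u|^2(1+\mathrm i\tan\theta_l)$, and it is nonzero. Lemma 3.1(iii) gives

$$\eta_a(p_l)=\omega_l-\theta_l+2\pi\nu_l,\qquad \nu_l\in\mathbf Z.$$

Now $\omega_l-\theta_l\in((l-1)\pi,l\pi)$ and

$$0<\eta_a(p_1)<\dots<\eta_a(p_h)<(h+\tfrac12)\pi.$$

These inequalities force $0\le\nu_1\le\dots\le\nu_h\le0$. Thus $p_l=t_a(\omega_l-\theta_l)$, which proves (i).

(ii) Multiplying (10) on the left by $G^{-1}$ gives

$$G^{-1}LG+L^T=2e(S_Ge)^T. \tag{12}$$

The first term is lower triangular, the second is upper triangular, and both have diagonal $a$. Comparing diagonals gives $S_Ge=a$.

Let $\Delta=\operatorname{diag}(a)$, and let $T$ be the lower triangular matrix with $1$ on the diagonal and $2$ everywhere below it. The remaining entries of (12) give

$$L=\Delta T,\qquad G^{-1}LG=T\Delta.$$

It follows that $G\Delta^{-1}$ commutes with $L$.

Since $L-2ae^T=-\Delta T^T$, the rank-one update formula gives

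$$e^T(\lambda I+L)^{-1}a=\frac{P(\lambda)-Q(\lambda)}{2P(\lambda)}. \tag{13}$$

The polynomials $P$ and $Q$ are coprime, so this fraction is in lowest terms. The minimal polynomial of $L$ therefore has degree $m$, and every matrix commuting with $L$ is a polynomial in $L$. So $G=g(L)\Delta$ for some polynomial $g$. In particular $G_{jj}=a_jg(a_j)$ and $Ge=g(L)a$.

We now have

$$D(\lambda)=\det(\lambda I+L-Gee^T)=P(\lambda)\big(1-e^T(\lambda I+L)^{-1}g(L)a\big).$$

The matrix $(\lambda I+L)^{-1}(g(L)-g(-\lambda)I)$ is a polynomial in $\lambda$. Using (13), we obtain

$$2D(\lambda)\equiv g(-\lambda)Q(\lambda)\pmod{P(\lambda)}.$$

Evaluate at $\lambda=-a_j$, and use $D(-\lambda)=(-1)^mD(\lambda)$ and $Q(-\lambda)=(-1)^mP(\lambda)$. The result is $g(a_j)=2D(a_j)/P(a_j)$. □

**Lemma 3.4** *For every positive $a$ and every $\theta\in(-\pi/2,\pi/2)^h$ there is a lower triangular positive definite $G$, with angles $|\theta_l|$ in some order, such that*

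$$S_Ge=a,\qquad G_{jj}=a_j\chi_j(a,\theta).$$

**Proof.** Put $p_l=t_a(\omega_l-\theta_l)$. These numbers decrease strictly with $l$. By Lemma 3.1(iii), the residue of $P/D_\theta$ at $\mathrm ip_l$ is $w_l(1+\mathrm i\tan\theta_l)$ with $w_l>0$. If $m$ is odd, the residue at $0$ is $w_0=P(0)/\prod_l p_l^2>0$. Define

$$\hat Y=\bigoplus_lp_lJ,\qquad K=\bigoplus_l\tan\theta_l\,J,\qquad u=\bigoplus_l\begin{bmatrix}\sqrt{2w_l}\\0\end{bmatrix}.$$

If $m$ is odd, append a zero block to $\hat Y$ and to $K$, and the entry $\sqrt{w_0}$ to $u$. Then (11) holds with $D=D_\theta$, because both sides have the same simple poles, the same residues and the same value at infinity. Hence $\hat L=(I+K)uu^T-\hat Y$ has eigenvalues $a_0,\dots,a_k$.

Choose a real nonsingular $F$ such that $L=F^T\hat LF^{-T}$ is lower triangular with diagonal $a$. The positive definite matrix $F^T(I+K)F$ has a factorization $L_0U_0$, with $L_0$ lower triangular and $U_0$ unit upper triangular. Replace $F$ by $FU_0^{-1}$. Then $L$ keeps its shape and its diagonal, and $G=F^T(I+K)F$ becomes the lower triangular matrix $U_0^{-T}L_0$.

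Put $c=F^{-1}u$. The matrix $Y=F^T\hat YF^{-T}=Gcc^T-L$ satisfies $YG+GY^T=0$. So (12) holds with $c$ in place of $e$, and its diagonal reads $a_j=c_j(S_Gc)_j$. In particular no $c_j$ vanishes. Replacing $F$ by $F\operatorname{diag}(c)$, we may assume that $c=e$. Lemma 3.3(ii) now applies with $D=D_\theta$. □

**Remark 3.1** When the $a_j$ are equal, $G=g(L)\Delta$ is Toeplitz. Triangular Toeplitz matrices for which $G^{-1}G^T$ has prescribed unimodular eigenvalues have been studied, for other purposes, in singularity theory [1].

## 3.3 The sharp inequality

**Theorem 3.1** *Let $a\in\mathcal A$ and $\pi/2>\varphi_1\ge\dots\ge\varphi_h\ge0$. Let $G$ be lower triangular and positive definite of order $m$, with $l$-th angle at most $\varphi_l$ for each $l$. Then*

$$\log(e^TGe)\ \ge\ \sum_ja_j\log\frac{G_{jj}}{a_j}-E(a,\varphi). \tag{14}$$

*Equality holds for the matrix of Lemma 3.4 with $\theta=\varphi$.*

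**Proof.** The equality case follows from $e^TGe=e^Ta=1$ and Lemma 3.1(ii).

For the inequality, let the given matrix be congruent to $I+K$. We maximize the scale-invariant quantity

$$\Phi(G)=\frac{\prod_jG_{jj}^{a_j}}{e^TGe}$$

over all lower triangular matrices $G=X^T(I+K)X$ with $X\in\mathbf R^{m\times m}$ and $\|X\|_F=1$.

*The maximum is attained.* The admissible $X$ form a compact set. If $X_j$ is the last nonzero column of $X$, then

$$(Xe)^T(I+K)X_j=\sum_iG_{ij}=G_{jj}=\|X_j\|_2^2>0.$$

So $e^TGe=\|Xe\|_2^2$ never vanishes, and $\Phi$ is continuous. Its maximum is positive. At a maximizer all $G_{jj}$ are therefore positive, so $G$ and $X$ are nonsingular. From now on $G$ denotes a maximizer, rescaled so that $e^TGe=1$. It has the same angles as the given matrix.

*The Lagrange condition.* Nearby competitors are the matrices $(I+Z)^TG(I+Z)$ whose strictly upper part vanishes. The differential of this constraint maps $Z$ to the strictly upper part of $Z^TG+GZ$.

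If $Z$ is strictly upper triangular and lies in the kernel, then $GZ$ is lower triangular, so $Z$ is lower triangular and hence zero. By a dimension count the differential is onto, and the multiplier rule applies.

It gives an upper triangular $U$ with $U_{jj}=a_j/G_{jj}$, whose off-diagonal entries are the multipliers, such that $\Omega=ee^T-U$ satisfies

$$\operatorname{tr}\big(\Omega^T(Z^TG+GZ)\big)=0\quad\text{for all }Z.$$

Equivalently, $G\Omega^T+G^T\Omega=0$. Put $L=GU^T$ and $Y=G\Omega^T=Gee^T-L$. Then $L$ is lower triangular with diagonal $a$. Moreover $Y^T=-\Omega^TG$, so $YG+GY^T=0$.

*The value.* By Lemmas 3.3 and 3.1(ii),

$$\sum_ja_j\log\frac{G_{jj}}{a_j}=\sum_ja_j\log\chi_j(a,\theta)=E(a,\theta),$$

where the $|\theta_l|$ are the angles of $G$ in some order. As $E$ increases in each $\theta_l$,

$$E(a,\theta)\le2\int_0^{\pi/2}\sum_{l:\,|\theta_l|>s}t_a(\omega_l-s)\,ds.$$

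For each $s$, the sum has at most $\#\{l:\varphi_l>s\}$ terms, and $t_a(\omega_l-s)$ is positive and decreasing in $l$. The right side is therefore at most $E(a,\varphi)$. This proves (14) for the maximizer, and hence for the given matrix. □

# 4 Comparison between SASLU and SASMIN

## 4.1 Convergence analysis

In this section $\varphi=(\varphi_1,\dots,\varphi_h)$ consists of the $h$ largest angles of $M$. For positive $\rho_0,\dots,\rho_k$ put

$$\Psi(a)=\sum_ja_j\log(a_j\rho_j^2)-E(a,\varphi).$$

**Theorem 4.1** *Let $M$ be positive definite of order $n$, let $1\le k<n$, and let $\rho_0,\dots,\rho_k>0$. Then $\Psi$ attains its minimum on $\mathcal A$, and the following hold.*

(i) *If SASLU runs for $k$ steps on (1) with $\|r_j\|_W=\rho_j$, then*

$$\mu_k^2\ \ge\ \exp\Big(\min_{a\in\mathcal A}\Psi(a)\Big). \tag{15}$$

(ii) *There are a symmetric positive definite $A$ and a vector $f$ for which SASLU, with this same $M$, has these residual norms and equality holds in (15). The spectral radius of $I-M^{-1}A$ can be taken less than one.*

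**Proof.** By Lemma 3.1(ii),

$$\frac{\partial\Psi}{\partial a_j}=1+\log\frac{a_j\rho_j^2}{\chi_j(a,\varphi)}. \tag{16}$$

On $\mathcal A$ we have $\chi_j\ge1$ and, by (8), $\sum_ja_j\log\chi_j\le2\log C_k$. A largest coordinate $a_i$ is at least $1/m$, so $\chi_i\le C_k^{2m}$. Thus $\partial\Psi/\partial a_i$ is bounded below independently of $a$. On the other hand $\partial\Psi/\partial a_j\le1+\log(a_j\rho_j^2)$.

Hence there is $\varepsilon_0\in(0,1/m)$ such that, whenever $a_j<\varepsilon_0$, moving a little mass from a largest coordinate to $a_j$ lowers $\Psi$. For every $\varepsilon<\varepsilon_0$, the minimum over $\{a\in\mathcal A:\min_j a_j\ge\varepsilon\}$ is therefore attained where $\min_j a_j\ge\varepsilon_0$. So $\Psi$ attains its minimum on $\mathcal A$.

(i) Let $G$ be as in Proposition 2.1. Take $y$ with $e^Ty=1$ and no zero entry. By facts 1 and 2 of Section 2.1, Theorem 3.1 applies to $\operatorname{diag}(y)\,G\operatorname{diag}(y)$. Choose $a_j=|y_j|/\|y\|_1$. Since $\|y\|_1\ge1$, we have $|y_j|\ge a_j$, and so

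$$\log(y^TGy)\ge\sum_ja_j\log\frac{y_j^2\rho_j^2}{a_j}-E(a,\varphi)\ge\Psi(a).$$

Such $y$ are dense in the hyperplane $e^Ty=1$, and (15) follows from (5).

(ii) Let $a$ minimize $\Psi$. By (16), the quotient $a_j\rho_j^2/\chi_j$ has a value $\mu^2$ that does not depend on $j$. Averaging its logarithm with the weights $a_j$ gives $\log\mu^2=\Psi(a)$.

Take $G$ from Lemma 3.4 with $\theta=\varphi$. By facts 1 and 3 of Section 2.1, $G=X^TM^{-T}X$ for some $X\in\mathbf R^{n\times m}$. Put

$$R=\mu\,X\operatorname{diag}(a)^{-1}.$$

Then $R^TM^{-T}R$ is lower triangular, with diagonal entries $\mu^2\chi_j/a_j=\rho_j^2$. Proposition 2.2 provides $A$ and $f$. By (5),

$$\mu_k^2\le\|Ra\|_W^2=\mu^2e^TGe=\mu^2,$$

and (i) gives the reverse inequality. □

**Remark 4.1** If $M$ is symmetric, then $E=0$. The elementary identity

$$\min_{a\in\mathcal A}\sum_ja_j\log\frac{a_j}{b_j}=-\log\sum_jb_j\qquad(b_j>0) \tag{17}$$

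shows that the right side of (15) is then the value given by (2). For every $M$, the bound does not depend on the order in which the values $\rho_j$ occur.

**Corollary 4.1** *If SASLU runs for $k$ steps, then*

$$\mu_k\ge\frac1{C_k}\Big(\sum_{j=0}^k\rho_j^{-2}\Big)^{-1/2}\qquad\text{and}\qquad\min_{0\le j\le k}\rho_j\le\sqrt{k+1}\,C_k\,\mu_k. \tag{18}$$

*For every positive definite $M$ and $1\le k<n$, there is a symmetric positive definite system for which $\rho_0=\dots=\rho_k$ and both inequalities are equalities.*

**Proof.** The inequalities follow from (15), (8) and (17). When the $\rho_j$ are equal, $a=e/m$ gives equality in both (8) and (17). Theorem 4.1(ii) then supplies the system. □

Since $C_k>1$ as soon as $\varphi_1>0$, the bound (3) fails on some system for *every* unsymmetric positive definite $M$ and every $1\le k<n$. The next two results describe the size of the loss.

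**Corollary 4.2** *We have*

$$\exp\Big(-\frac{\varphi_1}\pi\Big)\le C_k\prod_{l=1}^h\Big(1-\frac{\varphi_l}{\omega_l}\Big)\le1. \tag{19}$$

*Consider a family of positive definite preconditioners of any orders $n\ge2$. A bound $\min_{j\le k}\rho_j\le c\sqrt{k+1}\,\mu_k$ holds with a single constant $c$, for the whole family, all $k$ and all systems on which SASLU runs for $k$ steps, if and only if*

$$\sup_M\varphi_1<\frac\pi2\qquad\text{and}\qquad\sup_M\sum_{l=1}^{\lfloor n/2\rfloor}\frac{\varphi_l}l<\infty.$$

**Proof.** The logarithm of the middle term of (19) is

$$-\frac1m\sum_l\int_0^{\varphi_l}\Big(\frac1x-\cot x\Big)ds,\qquad x=\frac{\omega_l-s}m\in\Big(0,\frac\pi2\Big).$$

On this interval $0\le1/x-\cot x\le2/\pi$. Since $h\le m/2$, we obtain (19).

For $l\ge2$ we have $\varphi_l/\omega_l\le1/3$, so $-\log(1-\varphi_l/\omega_l)$ lies between $\varphi_l/\omega_l$ and $\tfrac32\varphi_l/\omega_l$. The factor with $l=1$ is $1-2\varphi_1/\pi$. The criterion now follows from Corollary 4.1. □

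**Corollary 4.3** *Let $\alpha=2\varphi_1/\pi$ and $q=2/(1+\alpha)$. If SASLU runs for $k$ steps, then*

$$\mu_k\ge(1-\alpha)\Big(\sum_{j=0}^k\rho_j^{-q}\Big)^{-1/q}\qquad\text{and}\qquad\min_{0\le j\le k}\rho_j\le\frac{(k+1)^{1/2+\varphi_1/\pi}}{1-\alpha}\,\mu_k. \tag{20}$$

*If $\varphi_1=\dots=\varphi_h$, both bounds are attained within a factor $3$. Hence neither exponent can be improved in a bound whose constant depends only on $\varphi_1$.*

**Proof.** By (9) and (17),

$$\Psi(a)\ge(1+\alpha)\sum_ja_j\log(a_j\rho_j^{\,q})+2\log(1-\alpha)\ge-\frac2q\log\sum_j\rho_j^{-q}+2\log(1-\alpha).$$

Since $1/q=1/2+\varphi_1/\pi$, this gives (20).

For equal angles we have $\varphi_l/\omega_l=\alpha/(2l-1)$, and

$$\sum_{l=2}^h\frac1{2l-1}\ge\frac12\log\frac{2h+1}3\ge\frac12\log\frac m3.$$

So (19) yields

$$\sqrt m\,C_k\ge\frac{m^{1/q}}{1-\alpha}\,\big(3\exp(1)\big)^{-\alpha/2}\ge\frac{m^{1/q}}{3(1-\alpha)}. \tag{21}$$

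The system of Corollary 4.1 therefore attains both bounds within a factor $3$. □

## 4.2 The Euclidean norm

SASMIN minimizes $\|r\|_2$ rather than $\|r\|_W$. Put $\hat\mu_k=\min_{x\in K_k}\|f-Ax\|_2$. By Corollary 4.1 and the equivalence of the two norms,

$$\frac{\sqrt{k+1}\,C_k}{\sqrt{\kappa_2(W)}}\ \le\ \sup_{A,f}\frac{\min_{j\le k}\|r_j\|_2}{\hat\mu_k}\ \le\ \sqrt{\kappa_2(W)}\,\sqrt{k+1}\,C_k, \tag{22}$$

where the supremum is over the systems on which SASLU runs for $k$ steps. If $M=(I+K)^{-1}$ with $K$ skew-symmetric, then $W=I$, and all of Section 4.1 holds as stated in the Euclidean norm. Every list of angles occurs for such an $M$.

**Remark 4.2** SASMIN expands its basis with its own residuals. It reaches $\hat\mu_k$ provided that it has not stagnated at an earlier step. This proviso does not change the supremum in (22).

To see this, replace the Galerkin residuals $r_j$ by $r_j/s_j$, with all $s_j$ close to $1$, and apply Proposition 2.2. With $R_j=[r_0,\dots,r_j]$, the minimal residual stagnates at step $j$ exactly when the last entry of $(R_j^TR_j)^{-1}(s_0,\dots,s_j)^T$ vanishes. This excludes only finitely many hyperplanes of vectors $s$.

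## 4.3 Examples

**(a) One step.** Take

$$A=\begin{bmatrix}5&3\\3&2\end{bmatrix},\qquad M^{-1}=\begin{bmatrix}3&4\\-4&3\end{bmatrix},\qquad f=\begin{bmatrix}1\\0\end{bmatrix}.$$

Here $W=3I$ and $\sin\varphi_1=4/5$. SASLU gives the residual $-(4,3)^T/5$, of Euclidean norm $1$. SASMIN gives $(1,-3)^T/10$, of norm $1/\sqrt{10}$. The ratio $\sqrt{10}$ equals $\sqrt2\,C_1=\sqrt{2/(1-\sin\varphi_1)}$, whereas (3) would allow only $\sqrt2$. Table 1 lists further values obtained from (4).

| $k$ | $\varphi_l=0$ | $\varphi_l=\pi/6$ | $\varphi_l=\pi/4$ | $\varphi_l=\pi/3$ |
|---|---|---|---|---|
| 1 | 1.41 | 2.00 | 2.61 | 3.86 |
| 2 | 1.73 | 2.53 | 3.35 | 4.99 |
| 3 | 2.00 | 3.15 | 4.36 | 6.83 |
| 5 | 2.45 | 4.13 | 5.90 | 9.56 |

Table 1. The worst-case factor $\sqrt{k+1}\,C_k$ for equal angles.

**(b) When failure of SASLU forces failure of residual minimization.** Suppose that $\rho_j=(j+1)^\gamma$ with $\gamma\ge0$.

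- If $\gamma>1/2+\varphi_1/\pi$, the series $\sum\rho_j^{-q}$ converges. By (20), $\mu_k$ stays above a positive constant independent of $k$ and $n$.
- If $\gamma<1/2+\varphi_1/\pi$, take for each $k$ a preconditioner of order $n>k$ with all angles equal to $\varphi_1$, and the system of Theorem 4.1(ii). Evaluating $\Psi$ at $e/m$ and using (21) gives $\mu_k\le3(k+1)^{\gamma-1/q}$, which tends to zero.

The critical growth exponent thus moves from $1/2$, in the symmetric case, to $1/2+\varphi_1/\pi$.

**(c) A Gauss–Seidel preconditioner.** Let $M=6I-Z_x-Z_y-Z_z$ be the lower triangular part of the seven-point Laplacian on a cubic grid, where the $Z$'s are the three coordinate shifts. Since $\|M-6I\|_2\le3$, we have $\varphi_1\le\pi/6$.

Let $z$ equal $\exp(\mathrm i\pi(j_1+j_2+j_3)/3)$ at the points $(j_1,j_2,j_3)$ of a subcube with $s$ points per side, and let it vanish elsewhere. Then

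$$\frac{z^*Mz}{z^*z}=6-3\Big(1-\frac1s\Big)\exp(-\mathrm i\pi/3),$$

whose argument tends to $\pi/6$ as $s$ grows. Use $l$ mutually nonadjacent subcubes and the minimax principle for the Hermitian pencil $(-\mathrm iN_M,S_M)$. It follows that each fixed $\varphi_l$ tends to $\pi/6$ as the grid is refined.

By (20), and by the first inequality of (21) with $\alpha=1/3$, we obtain for each $k$ and all sufficiently fine grids

$$(k+1)^{2/3}\le\sqrt{k+1}\,C_k\le\tfrac32(k+1)^{2/3}.$$

Moreover $\|M^{-1}\|_2\le1/3$, and $\|(M-6I)y\|_2\le3\|y\|_2$ gives

$$\|My\|_2^2\le12\,y^TMy-27\|y\|_2^2\le9\,y^TMy.$$

The eigenvalues of $W$ therefore lie in $[1/9,1/3]$. By (22), the exponent $2/3$ also holds in the Euclidean norm. This is the worst case over all systems preconditioned by this $M$. We do not claim that the Laplacian itself attains it.

# 5 Conclusion

For each positive definite preconditioner and each positive history of SASLU residual norms, we have found the smallest minimal residual that can accompany that history. The classical peak–plateau identity gives this value when all angles vanish. Otherwise the answer involves the $\lfloor(k+1)/2\rfloor$ largest angles, and the worst-case gap between the two solvers can be of order $k^{1/2+\varphi_1/\pi}$. The extremal systems can be chosen symmetric positive definite, with a convergent underlying splitting, so neither assumption improves the bounds. In comparing the two solvers, an unsymmetric $M$ therefore cannot be replaced by the identity. The agreement reported in [9] nevertheless holds up to a factor sublinear in $k$, for the best Galerkin residual so far and under our hypotheses. Restarts, rounding errors and indefinite preconditioners, which may include some of the incomplete factorizations used in [9], are not covered.
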